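\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,braket,booktabs,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FS}{F_{\mathcal S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Agnostic learning of qudit stabilizer states\\ by greedy selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qi, Xu, Feng and Li showed that stabilizer states of $n$ qudits of odd prime dimension $d$ can be learned agnostically from a pure state of stabilizer fidelity at least $\tau$, in time $(d/\tau)^{O(d^2\log(1/\tau))}\cdot\mathrm{poly}(n,1/\varepsilon)$. Their proof adapts stabilizer bootstrapping, which alternates between estimating correlations and post-selecting the unknown state. We give a short, self-contained proof that needs neither operation. Our algorithm repeats one fixed three-copy measurement, reads differences of outcomes as Weyl operators, and keeps each operator that commutes with those already kept. An elementary argument shows that this finds an optimal stabilizer state with probability at least $(\tau/2)^{O(1+\log_d(1/\tau))}$. This gives the theorem of Qi et al.\ with a smaller exponent and with nonadaptive measurements, and extends it to mixed states.
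\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{omography} of a general quantum state takes exponentially many copies, so efficient learning has to rely on structure. Stabilizer states are the standard example: $O(n)$ copies and polynomial time identify one, on qubits~\cite{Mon17} as well as on qudits~\cite{ADIS24,ADIS25}. A state prepared in an experiment is seldom exactly of this form, and one then asks for the stabilizer state that fits it best.

\begin{definition}[Agnostic learning of stabilizer states]
The \emph{stabilizer fidelity} of a state $\rho$ is $\FS(\rho)=\max_{\phi}\bra\phi\rho\ket\phi$, where $\ket\phi$ ranges over all stabilizer states. An \emph{agnostic learner} receives copies of $\rho$ and must, with probability at least $1-\delta$, describe a stabilizer state $\ket\phi$ with $\bra\phi\rho\ket\phi\ge\FS(\rho)-\varepsilon$.
\end{definition}

For qubits, Grewal, Iyer, Kretschmer and Liang~\cite{GIKL24} solved this problem by sampling Pauli operators and listing all maximal cliques of their commutation graph, which takes exponential time. Chen, Gong, Ye and Zhang~\cite{CGYZ25} reached time polynomial in $n$ and quasi-polynomial in $1/\FS(\rho)$ by \emph{stabilizer bootstrapping}, a recursion that repeatedly modifies the unknown state. Qi, Xu, Feng and Li~\cite{QXFL26} carried that recursion over to pure states of qudits of odd prime dimension. We ask whether it is needed at all:

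\begin{center}
\it Is it enough to choose a clique greedily?
\end{center}

We prove that it is.

\subsection{Our results}

Throughout, $d$ is an odd prime, $n\ge1$, and all implied constants are absolute.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:informal}
Let $\rho$ be a pure or mixed state of $n$ qudits with $\FS(\rho)\ge\tau$. With nonadaptive measurements on at most three copies at a time, one can find with high probability a stabilizer state of fidelity at least $\FS(\rho)-\varepsilon$, in time $dn^3\varepsilon^{-2}\,(2/\tau)^{O(1+\log_d(1/\tau))}$.
\end{theorem}

This contains the main theorem of~\cite{QXFL26}, including its sample bound; see Table~\ref{table}. The case of mixed states was left open there. It requires no additional argument here.

\begin{table}[ht]
\centering
\caption{Agnostic learning in odd prime dimension, with constant failure probability.}
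\label{table}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lllll}
\toprule
Work & Input & Measurements & Samples & Time\\
\midrule
\cite{QXFL26} & pure & $4$-copy, adaptive &
$O(n\log n)(\frac d\tau)^{O(d^2\log\frac1\tau)}+O(\frac d{\varepsilon^2}\log^2\frac1\tau)$ &
$O(\frac{n^3}{\varepsilon^2})(\frac d\tau)^{O(d^2\log\frac1\tau)}$\\
Here & mixed & $3$-copy, nonadaptive &
$n(\frac2\tau)^{O(1+\log_d\frac1\tau)}+O(\frac d{\varepsilon^2}\log^2\frac2\tau)$ &
$\frac{dn^3}{\varepsilon^2}(\frac2\tau)^{O(1+\log_d\frac1\tau)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our techniques}

Let $S\subseteq\F_d^{2n}$ be the unsigned stabilizer group of an optimal state. Like~\cite{GIKL24,CGYZ25,QXFL26}, we start from a sampler that is \emph{anti-concentrated} on $S$: it puts mass $p=\mathrm{poly}(\tau)$ on $S\setminus H$ for every proper subspace $H$ of $S$. The difficulty is to discard the samples that lie outside $S$. Bootstrapping estimates the correlation of each sample with the state and uses an uncertainty relation to show that the highly correlated ones commute. In case these fail to span $S$, it guesses a weakly correlated stabilizer, post-selects on it to raise the fidelity, and starts again with the new state.

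\paragraph{Greedy selection}
We replace this whole procedure by one classical pass over the samples. Since $S$ is a maximal commuting set, every wrong sample fails to commute with some element of $S$. If the first few samples happen to be correct, they therefore act as a filter, and each further correct sample strengthens it. We show that after a lucky start of length $O(1+\log_d(1/p))$, the $j$th following sample is wrongly accepted with probability at most $\frac p4(1-p)^{j-1}$. These probabilities sum to at most $1/4$, whatever the value of $n$. The lucky start is defined by a subspace of $S$ that maximizes squared mass divided by size. That subspace appears only in the analysis.

\paragraph{A three-copy sampler}
Suitable tensor products of three Weyl operators all commute, so they can be measured together. The third tensor power of the optimal state is an eigenvector of those indexed by $S$. Anti-concentration then follows from the Cauchy--Schwarz inequality and a fourth moment on one qudit. The outcomes also reveal the eigenvalues of the stabilizers. We thus need neither the analysis of skewed Bell difference sampling nor Clifford circuit synthesis.

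\subsection{Related works}

The commutation graph and the anti-concentration property come from~\cite{GIKL24}, which builds on Bell difference sampling~\cite{Mon17,GNW21}. Our Lemma~\ref{lem:moment} is a version of the single-qudit bound $\FS\ge2/(d+1)$, which plays the same role in~\cite{QXFL26} and rests on the $2$-design property of mutually unbiased bases~\cite{KR05}. We prove it directly. As in~\cite{GIKL24,CGYZ25,QXFL26}, the final choice among candidates uses classical shadows~\cite{HKP20,MYZ25}.

Our measurement is a variant of the Fourier sampling of Hinsche, Eisert and Carrasco~\cite{HEC25}. They measure $W_x^{\otimes d}$ on $d$ copies, and they expected this to be useful for agnostic learning. Cancelling quadratic phases across a constant number of copies by a sum of squares is the device of Allcock, Doriguello, Ivanyos and Santha~\cite{ADIS24,ADIS25}, and occurs earlier in hidden subgroup algorithms~\cite{ISS07}. We label stabilizer states by affine subspaces as in Gross~\cite{Gro06}.

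Two familiar combinatorial ideas enter the analysis of the greedy pass. Guessing a few vertices and passing to their common neighborhood is the folklore quasi-polynomial algorithm for planted clique. The extremal choice of a subspace is the usual way of finding a spread substructure, as in~\cite{ALWZ21}. The closest use of commutation as a filter that we know of is by Tang and Steckmann~\cite{TS26}. For qubit states of low nullity under depolarizing noise, they observe that each accepted direction halves the rate of bad Bell samples. Their algorithms assume Pauli noise and check each proposed direction with a verifier.

Among other recent results, Bittel et al.~\cite{BEGMS26} give a single-copy learner for qubit states of stabilizer fidelity above $\sqrt{2/3}$. Arunachalam, Dutt, Grewal and Gupte~\cite{ADGG26} give a polynomial-time learner whose output is a superposition of stabilizer states. Neither result covers Theorem~\ref{thm:informal}.

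\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and defines the measurement. Section~\ref{sec:anti} proves the two properties of its outcomes that we need. Section~\ref{sec:greedy} analyzes the greedy pass and deduces the main theorem, and Section~\ref{sec:conclusion} concludes. The appendix proves the standard bound on fidelity estimation.

\section{Preliminaries}\label{sec:prelim}

Put $\omega=e^{2\pi i/d}$. Exponents of $\omega$, including divisions by $2$, are computed in $\F_d$. As in~\cite{QXFL26}, a gate on at most two qudits and a computational-basis measurement of one qudit take unit time. So does an arithmetic operation.

\subsection{Symplectic vector spaces and Weyl operators}

Let $V=\F_d^{n}\times\F_d^n$, with the symplectic form $[(u,v),(u',v')]=v\cdot u'-u\cdot v'$. Orthogonality and the symbol $\perp$ refer to this form, so $\dim H^\perp=2n-\dim H$ for a subspace $H$. A subspace $S$ is \emph{isotropic} if $S\subseteq S^\perp$. It is \emph{Lagrangian} if $S=S^\perp$, that is, if it is isotropic of dimension $n$.

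The Weyl operator of $x=(u,v)$ is given by $W_x\ket q=\omega^{v\cdot q+u\cdot v/2}\ket{q+u}$ for $q\in\F_d^n$. It is traceless for $x\ne0$, and
\begin{equation}\label{eq:weyl}
W_xW_y=\omega^{[x,y]/2}W_{x+y}=\omega^{[x,y]}W_yW_x .
\end{equation}
The Weyl operators therefore form an orthogonal basis of matrices, and every state $\rho$ satisfies
\begin{equation}\label{eq:parseval}
\sum_{x\in V}|\Tr(W_x\rho)|^2=d^n\Tr\rho^2\le d^n .
\end{equation}

\subsection{Stabilizer states}

A \emph{stabilizer state} is a joint unit eigenvector of $\{W_x:x\in S\}$ for some Lagrangian $S$. By~\eqref{eq:weyl}, its eigenvalues form a character of $S$, which we can write as $x\mapsto\omega^{[x,w]}$ with $w\in V$. The projector onto this joint eigenspace is
\begin{equation}\label{eq:stab}
\ket{S,w}\bra{S,w}=d^{-n}\sum_{x\in S}\omega^{-[x,w]}W_x .
\end{equation}
The right side has trace one, which justifies the notation. The state $\ket{S,w}$ depends only on the coset $w+S$, and the $d^n$ cosets of $S$ give an orthonormal basis. A basis of $S$ together with $w$ is our classical description of the state.

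\begin{lemma}\label{lem:neighbors}
Let $\ket\phi=\ket{S,w}$ and $z\notin S$. For all $t,b,c\in\F_d$, the vectors $W_{tz}\ket\phi$ and
\[
\ket{\chi_{b,c}}=d^{-1/2}\sum_{t\in\F_d}\omega^{bt^2+ct}\,W_{tz}\ket\phi
\]
are stabilizer states.
\end{lemma}

\begin{proof}
By~\eqref{eq:weyl}, $W_{tz}\ket\phi$ equals $\ket{S,w+tz}$ up to a phase. These $d$ states are orthonormal, so $\ket{\chi_{b,c}}$ is a unit vector. It is an eigenvector of $W_x$ for every $x\in S\cap z^\perp$. As $z\notin S^\perp$, there is $s\in S$ with $[s,z]=2b$. Put $G=\omega^{c-[s,w]}W_{z+s}$. Then $G^t\ket\phi=\omega^{bt^2+ct}W_{tz}\ket\phi$ by~\eqref{eq:weyl}, and $G^d=I$, so $G$ fixes $\ket{\chi_{b,c}}$. Finally, $S\cap z^\perp$ and $z+s$ span a Lagrangian.
\end{proof}

\subsection{Three-copy sampling}

Fix $a_1,a_2,a_3\in\F_d$ with
\begin{equation}\label{eq:a}
a_1^2+a_2^2+a_3^2=0,\qquad a_1+a_2+a_3=1,\qquad a_1a_2\ne0 .
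\end{equation}
Such a triple exists. The expressions $\alpha^2$ and $-1-\beta^2$ each take $(d+1)/2$ values, so $\alpha^2+\beta^2+1=0$ has a solution. One of the triples $(\alpha,\beta,\pm1)$ has a nonzero sum, and we divide it by that sum. Since the squares add up to zero, at least two entries are nonzero, and we list those first.

Define $U_x=W_{a_1x}\otimes W_{a_2x}\otimes W_{a_3x}$. By~\eqref{eq:weyl} and the first condition in~\eqref{eq:a}, $U_xU_y=U_{x+y}$ for all $x,y\in V$. These unitaries therefore have a joint spectral decomposition
\begin{equation}\label{eq:spectral}
U_x=\sum_{y\in V}\omega^{[x,y]}P_y,\qquad P_y=d^{-2n}\sum_{x\in V}\omega^{-[x,y]}U_x ,
\end{equation}
where the $P_y$ are mutually orthogonal projectors that sum to $I$.

\begin{definition}[Three-copy sampling]
Measure $\rho^{\otimes3}$ with $\{P_y\}_{y\in V}$. We write $\mu(y)=\Tr(P_y\rho^{\otimes3})$ for the distribution of the outcome.
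\end{definition}

\subsection{Standard algorithmic primitives}

A Weyl operator supported on $k$ qudits can be measured in time $O(k)$, by phase estimation with one ancillary qudit. To sample from $\mu$, measure $U_e$ for the $2n$ standard basis vectors $e$ of $V$. The eigenvalues $\omega^{[e,y]}$ determine $y$. Each $U_e$ acts on at most three qudits, so one sample takes time $O(n)$.

We also use the following known form of classical shadows. A proof is included in the appendix.

\begin{lemma}[Fidelity estimation~\cite{HKP20,MYZ25}]\label{lem:shadows}
Given stabilizer states $\ket{\phi_1},\dots,\ket{\phi_N}$, one can estimate all the numbers $\bra{\phi_j}\rho\ket{\phi_j}$ to within $\varepsilon$, with probability at least $1-\delta$. This takes $O(d\varepsilon^{-2}\log(2N/\delta))$ single-copy measurements, chosen independently of the $\ket{\phi_j}$ and of one another, and time $O(Nn^3)$ per measurement.
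\end{lemma}

\section{Anti-concentration of three-copy sampling}\label{sec:anti}

The learning algorithm depends on $\mu$ only through the next theorem.

\begin{theorem}\label{thm:anti}
Let $\rho$ be any state, and let $\ket\phi=\ket{S,w}$ attain $F=\FS(\rho)$. Then
\begin{enumerate}
\item[(a)] $\mu(y)\le d^{-n}$ for every $y\in V$;
\item[(b)] $\mu\bigl(w+(S\setminus H)\bigr)\ge F^3/9$ for every proper subspace $H$ of $S$.
\end{enumerate}
\end{theorem}

We first extract one inequality from the optimality of $\ket\phi$, and then prove the theorem.

\subsection{A fourth-moment bound}

\begin{lemma}\label{lem:moment}
In the setting of Theorem~\ref{thm:anti}, let $z\notin S$ and $f(t)=\bra\phi\rho\,W_{tz}\ket\phi/F$. Then $|f(t)|\le1$ for all $t\in\F_d$, and $\sum_t|f(t)|^2\le(d+1)/2$.
\end{lemma}

\begin{proof}
Every stabilizer state $\ket\chi$ satisfies $|\bra\phi\rho\ket\chi|^2\le\bra\phi\rho\ket\phi\bra\chi\rho\ket\chi\le F^2$. By Lemma~\ref{lem:neighbors}, it follows that $|f|\le1$ and that $g(b,c)=\sum_t\omega^{bt^2+ct}f(t)$ satisfies $|g|^2\le d$.

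Put $A=\sum_t|f(t)|^2$, which is positive because $f(0)=1$. For uniformly random $b,c$ we have $\E|g|^2=A$. Since $d$ is odd, $t_1+t_2$ and $t_1^2+t_2^2$ determine $t_1,t_2$ up to order. Expanding the fourth power thus gives $\E|g|^4=2A^2-\sum_t|f(t)|^4$. Hence
\[
2A^2-A\le\E|g|^4\le d\,\E|g|^2=dA .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anti}}

\begin{proof}
(a) By~\eqref{eq:spectral}, the Cauchy--Schwarz inequality, $a_1a_2\neq0$ and~\eqref{eq:parseval},
\[
\mu(y)\le d^{-2n}\sum_{x\in V}|\Tr(W_{a_1x}\rho)|\,|\Tr(W_{a_2x}\rho)|\le d^{-n}.
\]

(b) Since $\dim H^\perp>n$, we can choose $z\in H^\perp\setminus S$. Let
\[
\ket\Phi=\ket\phi^{\otimes3},\qquad R=\rho^{\otimes3},\qquad \Pi=\sum_{x\in S\setminus z^\perp}P_{w+x}.
\]
As $H\subseteq z^\perp$, it suffices to prove $\Tr(\Pi R)\ge F^3/9$.

Because $a_1+a_2+a_3=1$, we have $U_x\ket\Phi=\omega^{[x,w]}\ket\Phi$ for all $x\in S$. So $P_y\ket\Phi=0$ unless $y-w\in S^\perp=S$. Moreover, \eqref{eq:spectral} gives $\frac1d\sum_t\omega^{-t[z,w]}U_{tz}=\sum_{x\in z^\perp}P_{w+x}$. Together these show that
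\[
\Pi\ket\Phi=\ket\Phi-\frac1d\sum_{t\in\F_d}\omega^{-t[z,w]}U_{tz}\ket\Phi .
\]
Multiply on the left by $\bra\Phi R$. With $f$ as in Lemma~\ref{lem:moment}, we obtain
\[
\frac{|\bra\Phi R\,\Pi\ket\Phi|}{F^3}
\ge1-\frac1d\sum_t|f(a_1t)f(a_2t)f(a_3t)|
\ge1-\frac1d\sum_t|f(t)|^2
\ge\frac{d-1}{2d}\ge\frac13 .
\]
The second step uses $|f(a_3t)|\le1$ and Cauchy--Schwarz on the other two factors. A last application of Cauchy--Schwarz gives
\[
F^6/9\le|\bra\Phi R\,\Pi\ket\Phi|^2\le\bra\Phi R\ket\Phi\,\bra\Phi\Pi R\,\Pi\ket\Phi\le F^3\Tr(\Pi R).\qedhere
\]
\end{proof}

\section{Agnostic learning via greedy selection}\label{sec:greedy}

We begin with a purely classical statement.

\begin{definition}[Greedy span]
Given $x_1,\dots,x_m\in V$, put $K_0=\{0\}$ and
\[
K_i=\begin{cases}K_{i-1}+\spn(x_i),&\text{if }x_i\in K_{i-1}^\perp,\\ K_{i-1},&\text{otherwise.}\end{cases}
\]
The isotropic subspace $K_m$ is the \emph{greedy span} of the sequence.
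\end{definition}

\begin{proposition}\label{prop:greedy}
Let $S$ be a Lagrangian, let $p>0$, and let $\nu$ be a probability distribution on $V$ such that
\begin{enumerate}
\item[(a)] $\nu(x)\le d^{-n}$ for every $x\in V$;
\item[(b)] $\nu(S\setminus H)\ge p$ for every proper subspace $H$ of $S$.
\end{enumerate}
Put $r=\lceil2\log_d(4/p)\rceil$ and $m=2r+\lceil4n/p\rceil$. Then the greedy span of $m$ independent samples from $\nu$ equals $S$ with probability at least $p^{3r}/2$.
\end{proposition}

\begin{proof}
Let $x_1,x_2,\dots$ be independent samples, and let $S_i$ be the span of those among $x_1,\dots,x_i$ that lie in $S$. Call an index $i$ \emph{bad} if $x_i\in S_{i-1}^\perp\setminus S$. If no index is bad, then $K_i=S_i$ for all $i$, by induction: samples in $S$ are accepted because $S$ is isotropic, and all others are rejected. So it suffices to bound from below the probability that no index is bad and $S_m=S$.

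\smallskip
\textbf{Step 1: Choose a subspace on which $\nu$ is spread.}
Let $T$ be a subspace of $S$ that maximizes $\nu(T)^2/|T|$, and let $k=n-\dim T$. Comparing $T$ with $S$, and then using (a), we get
\[
\frac{p^2}{d^n}\le\frac{\nu(T)^2}{|T|}\le\frac{\nu(T)}{d^n}.
\]
Thus $\nu(T)\ge p^2$. Since (a) also gives $\nu(T)\le d^{-k}$, we have $k\le r$. If $z\notin T^\perp$, then $T\cap z^\perp$ has $|T|/d$ elements, and maximality gives
\begin{equation}\label{eq:spread}
\nu(T\cap z^\perp)\le d^{-1/2}\,\nu(T).
\end{equation}

\textbf{Step 2: Condition on a lucky start.}
Let $\mathcal E$ be the event that
\[
T+\spn(x_1,\dots,x_k)=S\qquad\text{and}\qquad x_{k+1},\dots,x_{k+r}\in T .
\]
Applying (b) $k$ times gives $\Pr[\mathcal E]\ge p^k\nu(T)^r\ge p^{3r}$. From now on, all probabilities are conditional on $\mathcal E$. The samples after $x_k$ are then still independent of each other and of $x_1,\dots,x_k$. The first $r$ of them have law $\nu(\,\cdot\mid T)$ and the rest have law $\nu$.

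\smallskip
\textbf{Step 3: Bad indices are unlikely.}
We claim that for every fixed $z\notin S$ and $j\ge0$,
\begin{equation}\label{eq:survive}
\Pr\bigl[z\in S_{k+r+j}^\perp\bigr]\le d^{-r/2}(1-p)^j .
\end{equation}
If $z\in T^\perp$, the event is impossible, since it would put $z$ in $(T+S_k)^\perp=S$. Suppose $z\notin T^\perp$. The event requires each of $x_{k+1},\dots,x_{k+r}$ to lie in $z^\perp$, which by~\eqref{eq:spread} has probability at most $d^{-1/2}$ per sample. It also requires each of the next $j$ samples to avoid $S\setminus z^\perp$, a set of mass at least $p$ by (b). This proves~\eqref{eq:survive}.

No index up to $k+r$ is bad. The sample $x_{k+r+j+1}$ is independent of $S_{k+r+j}$, so~\eqref{eq:survive} bounds the probability that its index is bad. Therefore
\[
\Pr[\text{some index is bad}]\le\sum_{j\ge0}d^{-r/2}(1-p)^j=\frac{d^{-r/2}}p\le\frac14 .
\]

\textbf{Step 4: The correct samples span $S$.}
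After index $k+r$, and as long as $S_i\ne S$, the next sample raises $\dim S_i$ with probability at least $p$, by (b). So the expected number of further samples needed to reach $S$ is at most $n/p$. Since $m-k-r\ge4n/p$, Markov's inequality gives $\Pr[S_m\ne S]\le1/4$.

By Steps 3 and 4, $K_m=S$ with probability at least $1/2$ given $\mathcal E$.
\end{proof}

Algorithm~\ref{alg} applies this to three-copy samples, with the first sample as the origin.

\begin{algorithm}[ht]
\caption{Greedy search for a stabilizer state}\label{alg}
\KwIn{$\tau\in(0,1]$ and copies of an $n$-qudit state $\rho$}
\KwOut{A description of a stabilizer state}
Set $p=\tau^3/9$, $r=\lceil2\log_d(4/p)\rceil$ and $m=2r+\lceil4n/p\rceil$.

Draw $y_0,y_1,\dots,y_m$ by three-copy sampling.

Compute the greedy span $K$ of $y_1-y_0,\dots,y_m-y_0$.

\KwRet{$\ket{K,y_0}$ if $\dim K=n$, and $\ket{0^n}$ otherwise.}
\end{algorithm}

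\begin{theorem}\label{thm:one}
Suppose that $\ket\phi$ attains $\FS(\rho)\ge\tau$. Algorithm~\ref{alg} outputs $\ket\phi$ with probability at least
\[
q:=p^{3r+1}/2=(\tau/2)^{O(1+\log_d(1/\tau))}.
\]
It uses $O(n/\tau^3)$ copies and $O(n^3/\tau^3)$ time.
\end{theorem}

\begin{proof}
Write $\ket\phi=\ket{S,w}$. By Theorem~\ref{thm:anti}(b), $y_0\in w+S$ with probability at least $p$. Fix such a $y_0$, so that $\ket\phi=\ket{S,y_0}$. The differences $y_i-y_0$ are independent with law $\nu(x)=\mu(y_0+x)$. Theorem~\ref{thm:anti}, with $y_0$ in place of $w$, says that $\nu$ satisfies both hypotheses of Proposition~\ref{prop:greedy}. Hence $K=S$ with probability at least $p^{3r}/2$.

We have $r=O(1+\log_d(1/\tau))$ and $m=O(n/\tau^3)$. If we keep a basis of $K_i$ in echelon form, testing and inserting a sample takes time $O(n^2)$.
\end{proof}

It remains to repeat the algorithm and select the best output.

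\begin{theorem}[Agnostic learning of stabilizer states]\label{thm:main}
Let $d$ be an odd prime, let $\tau,\varepsilon,\delta\in(0,1]$, and let $\rho$ be an $n$-qudit state with $\FS(\rho)\ge\tau$. There is an algorithm that, with probability at least $1-\delta$, outputs a stabilizer state $\ket\phi$ with $\bra\phi\rho\ket\phi\ge\FS(\rho)-\varepsilon$. It makes only nonadaptive single-copy and three-copy measurements. With $\Lambda=(2/\tau)^{O(1+\log_d(1/\tau))}$, it uses at most
\[
n\Lambda\log\frac2\delta+O\!\left(\frac d{\varepsilon^2}\Bigl(\log\frac2\delta+\log^2\frac2\tau\Bigr)\right)\ \text{copies}
\qquad\text{and}\qquad
\frac{dn^3}{\varepsilon^2}\,\Lambda\log^2\frac2\delta\ \text{ time}.
\]
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg} independently $N=\lceil q^{-1}\ln(2/\delta)\rceil$ times. By Theorem~\ref{thm:one}, the outputs include a maximizer, except with probability $(1-q)^N\le\delta/2$. Use Lemma~\ref{lem:shadows} to estimate all $N$ fidelities to within $\varepsilon/2$, with failure probability $\delta/2$, and return the state with the largest estimate. If neither step fails, its fidelity is at least $\FS(\rho)-\varepsilon$.

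The runs take $O(Nn/\tau^3)$ copies and $O(Nn^3/\tau^3)$ time. The estimation takes $O(d\varepsilon^{-2}\log(4N/\delta))$ copies and time $O(Nn^3)$ for each. Since $\log(4N/\delta)=O(\log(2/\delta)+\log^2(2/\tau))$, the stated bounds follow.
\end{proof}

To recover the theorem of~\cite{QXFL26}, take $\rho$ pure. A three-copy measurement is a special case of a four-copy one. With the usual convention that logarithms in asymptotic bounds are at least $1$, we have $d\Lambda\le(d/\tau)^{O(d^2\log(1/\tau))}$, and the dependence on $\varepsilon$ and $\delta$ is the same as there. Their application to estimating magic follows too.

\begin{corollary}[Estimation of stabilizer fidelity]
For any $n$-qudit state $\rho$, one can estimate $\FS(\rho)$ to within $\varepsilon$, with probability at least $1-\delta$, using $n\Lambda\log(2/\delta)+d\Lambda\log(2/\delta)$ copies and $dn^3\Lambda\log^2(2/\delta)$ time, where $\Lambda=(2/\varepsilon)^{O(1+\log_d(1/\varepsilon))}$.
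\end{corollary}

\begin{proof}
Run the procedure above with $\tau=\varepsilon$, and report the largest estimate, or $0$ if it is negative. The following holds with probability at least $1-\delta$. If $\FS(\rho)\ge\varepsilon$, the error is at most $\varepsilon/2$. Otherwise the answer lies in $[0,\FS(\rho)+\varepsilon/2]$, so the error is at most $\varepsilon$.
\end{proof}

\begin{remark}
On the way to their learning theorem, Qi et al.\ state a list-decoding result for \emph{all} stabilizer states of fidelity at least $\tau$. Such a statement needs a maximality assumption. If $\rho$ is a stabilizer state, Lemma~\ref{lem:neighbors} gives exponentially many states of fidelity $1/d$ as $z$ varies (compare~\cite[Remark~1.4]{CGYZ25}). The learning theorem only requires finding a maximizer, which is what Theorem~\ref{thm:one} does.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Agnostic learning of stabilizer states follows from two properties of one fixed distribution: no point is heavy, and no proper subspace of the optimal Lagrangian holds nearly all of its mass. Given these, a greedy pass finds the Lagrangian. The proof of Proposition~\ref{prop:greedy} is also valid for $d=2$, so it can be combined with the known anti-concentration of Bell difference sampling~\cite{GIKL24,CGYZ25} in place of bootstrapping on qubits.

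Our argument does not address two further questions raised in~\cite{QXFL26}.
\begin{enumerate}
\item Does the theorem hold in composite dimension? Both~\eqref{eq:a} and Lemma~\ref{lem:moment} use the field structure.
\item Can single-copy measurements achieve a comparable running time for small $\tau$?
\end{enumerate}

\appendices
\section{Estimating fidelities via classical shadows}

\begin{proof}[Proof of Lemma~\ref{lem:shadows}]
Put $D=d^n$. Draw a uniformly random Lagrangian $L$ by choosing each of $n$ basis vectors uniformly among the vectors that are orthogonal to the earlier ones and outside their span. Measure the corresponding $n$ Weyl operators on a copy of $\rho$, and let $\ket{L,w'}$ be the outcome. For a candidate $\ket\phi=\ket{S,w}$, set
\[
Y=\sum_{x\in L\cap S}\omega^{[x,\,w'-w]} .
\]
This equals $|L\cap S|$ if $w'-w\in(L\cap S)^\perp$, and $0$ otherwise. Drawing $L$, measuring, and computing $Y$ each take time $O(n^3)$.

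By Witt's theorem, the symplectic group is transitive on nonzero vectors, and also on linearly independent orthogonal pairs. So $L$ contains a given nonzero vector with probability $(D-1)/(D^2-1)=1/(D+1)$. For $n\ge2$, it contains a given pair of this kind with probability
\[
\frac{(D-1)(D-d)}{(D^2-1)(D^2/d-d)}=\frac d{(D+1)(D+d)} .
\]

Given $L$ and $x\in L$, the measured eigenvalue $\omega^{[x,w']}$ has mean $\Tr(W_x\rho)$. By~\eqref{eq:stab},
\[
\E Y=1+\frac1{D+1}\sum_{x\in S\setminus\{0\}}\omega^{-[x,w]}\Tr(W_x\rho)=\frac D{D+1}\bigl(1+\bra\phi\rho\ket\phi\bigr).
\]
Next, sort the pairs in $S\times S$ by the dimension of their span. There is one pair of dimension $0$, there are $(d+1)(D-1)$ of dimension $1$, and there are at most $D^2$ of dimension $2$. Hence
\[
\E Y^2\le\E|L\cap S|^2\le1+(d+1)+d .
\]
So $(1+1/D)Y-1$ is an unbiased estimator of $\bra\phi\rho\ket\phi$ with variance $O(d)$. By Chebyshev's inequality, the mean of $O(d/\varepsilon^2)$ independent values is accurate to within $\varepsilon$ with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log(2N/\delta))$ such means fails with probability at most $\delta/N$. The same measurements serve all $N$ candidates, and a union bound completes the proof.
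\end{proof}

\end{document}
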